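\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\parskip \smallskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\PP{\mathscr{P}}
\def\XX{\mathscr{X}}
\def\DD{\mathscr{D}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}

\begin{document}

\title{\bf Global stability and interchange of limits for
BitTorrent-like networks with lingering seeds and equal swap and download rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $2^n$-dimensional fluid limit of an open swarm that shares a file
of $n$ chunks. Peers arrive empty, meet at random and copy a randomly chosen
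useful chunk, with swaps and downloads occurring at the same rate. Suppose that
a peer who has completed the file stays, on average, for at least $K_0$ further
meetings, where $K_0$ is an absolute constant, independent of $n$. We prove that
there is then a single equilibrium, which is stable and attracts every initial
state in which all chunks are present. If seeds are also supplied at a fixed
positive rate, the stationary law of the scaled Markov chain concentrates at this
equilibrium. In the epidemiological model of Kesidis, Konstantopoulos and Sousi,
with arrival rate $\lambda$, departure rate $\delta$ and common interaction rate
$\beta$, the condition holds once $n$ exceeds a constant multiple of
$\delta^2/(\lambda\beta)$. This is sharp up to the constant. For large $n$, the
symmetric equilibrium is locally stable however briefly the seeds stay.

\vspace*{2mm}
\noindent{\footnotesize{\em Keywords and phrases.} {\sc peer-to-peer networks,
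fluid limit, global stability, stochastic order, interchange of limits}}

\vspace*{2mm}
\noindent{\footnotesize{\em AMS subject classifications.} Primary 34D23, 90B15;
secondary 60J27, 60F17}
\end{abstract}

\section{Introduction}

In a BitTorrent-like network a file is cut into $n$ chunks, which peers copy from
one another. A peer who has all the chunks is called a seed, and leaves after a
while. The state of the swarm records how many peers hold each set of chunks, so
a large swarm is described by an ordinary differential equation (ODE) in $2^n$
variables. Performance is usually evaluated at an equilibrium in which all chunks
play the same role. Such an evaluation is meaningful only if the swarm goes to
that equilibrium.

Kesidis, Konstantopoulos and Sousi \cite{KKS} derived an ODE of this kind from an
epidemiological model and asked when splitting a file shortens the download.
Their answer, for $n=2$, assumes that trajectories converge to the symmetric
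equilibrium and that the stationary means of the Markov chain converge to it too.
They leave the justification, and the case of general $n$, for future work.
Massouli\'e and Vojnovi\'c \cite{MV} had earlier studied the symmetric rest
point of a model with a constant contact rate per peer. They showed that its
sojourn time is asymptotically optimal in $n$, and the estimate was sharpened in
\cite{LFLC}. The model of \cite{QS} does not follow individual chunks.

Symmetry cannot be taken for granted. If seeds leave at once, one chunk may
become rare while the population grows without bound \cite{HZ,NRE}. Zhu and Hajek
\cite{ZH} proved that, with a constant contact rate and a permanent seed, the
Markov chain is positive recurrent if peers stay long enough to upload one more
chunk. Recurrence can also be obtained by changing the chunk selection rule; see
\cite{KMS} and its references. Recurrence does not say where the stationary law
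lies, and it excludes neither asymmetric equilibria nor oscillations. For ODEs,
global stability is known for certain two-chunk systems \cite{NRE} and, under
further assumptions that make the equilibrium explicit, for the system of
\cite{KKS}; see \cite{FKT}. Asymmetric equilibria of a controlled two-chunk variant
appear in \cite{GKAF}. We know of no global convergence theorem for empty arrivals
and general $n$.

In this paper we prove such a theorem, for equal swap and download rates. It
covers both the epidemiological and the constant contact rate. Its hypothesis is
that the mean number of meetings a seed stays for exceeds an absolute constant.
For comparison, a download takes at least $n$ meetings. The main tool is a
comparison, in a stochastic order, between the holders of two chunks. The ODE
itself is not assumed to preserve any order. The comparison is exact for every
$n$, and it needs a lower bound on the availability of the \emph{most common}
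chunk only.

Section \ref{model} describes the model. Section \ref{ode} states and proves the
stability theorem, with some algebra postponed to the Appendix. Section
\ref{steady} justifies the interchange of limits and decides, in the stable
regime, when splitting helps. Open problems are collected in Section \ref{final}.

\section{The stochastic model and its fluid limit}\label{model}

\subsection{Interactions and rates}
Let $F=\{1,\dots,n\}$, $n\ge2$. A peer is labelled by the set $A\subset F$ of
chunks that it holds. Fix $\lambda,\delta,\kappa>0$ and a function
$\nu:(0,\infty)\to(0,\infty)$ such that
\begin{equation}\label{nu}
\nu(M)\text{ is nondecreasing},\qquad \nu(M)/M\text{ is nonincreasing}.
\end{equation}
For each integer $N\ge1$, the Markov chain $X_N$ counts the peers with each label.
Empty peers arrive at rate $N\lambda$, seeds arrive at rate $\kappa$, and each seed
departs at rate $\delta$. When there are $NM$ peers, each pair meets at rate
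$\nu(M)/(NM)$. At a meeting of $A$ and $B$, peer $A$ copies a uniformly chosen
element of $B\setminus A$, if there is one, and $B$ does likewise.

The choice $\nu(M)=\beta M$, called \emph{mass action}, gives the chain of
\cite{KKS} with swap rate $\gamma$ equal to the download rate $\beta$. Constant
$\nu$ gives the same fluid limit as the model of \cite{ZH} with empty arrivals.
The rate $\kappa$ prevents the permanent loss of a chunk and vanishes on the fluid
scale.

\subsection{Notation}
For $x\in\R_+^{\PP(F)}$, put $\ip{x}{\phi}=\sum_Ax^A\phi(A)$ and
\[
M=\sum_Ax^A,\qquad w=x^F,\qquad L=M-w,\qquad
h_i=\sum_{A\ni i}x^A,\qquad p_i=h_i/M .
\]
We write $m_A=n-|A|$ and $A+i=A\cup\{i\}$. Let $P_B\phi(A)$ be the average of
$\phi(A+i)$ over $i\in B\setminus A$, with $P_B\phi(A)=\phi(A)$ if $B\subset A$.
A state is \emph{balanced} if $x^A$ depends only on $|A|$. The letters $c,C$
denote positive constants that may change from line to line. They are absolute
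unless we say otherwise.

\subsection{The limiting ODE}
The fluid limit is defined by requiring, for every $\phi:\PP(F)\to\R$, that
\begin{equation}\label{ODE}
\frac{d}{dt}\ip{x}{\phi}=\lambda\phi(\emptyset)-\delta w\phi(F)
+\frac{\nu(M)}{M}\sum_{A,B}x^Ax^B\big(P_B\phi(A)-\phi(A)\big).
\end{equation}
By \eqref{nu} the vector field is locally Lipschitz. Since
$dM/dt=\lambda-\delta w$, solutions exist for all $t\ge0$. Kurtz's theorem
(\cite[Ch.~11]{EK}; see also \cite[Theorem 1]{KKS}) says that
$X_N(0)/N\to x_0$ implies $X_N(t)/N\to x_t$ in probability.

The set $\XX=\{x:\ h_i>0\text{ for all }i\}$ is forward invariant, because
$dh_i/dt\ge-\delta h_i$. Outside $\XX$ nobody ever completes the file, and
$M\to\infty$.

If every meeting were useful, the equilibrium population would be the unique
solution $M_0$ of the first equation below:
\begin{equation}\label{K}
M_0=\frac{\lambda n}{\nu(M_0)}+\frac{\lambda}{\delta},
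\qquad K:=\frac{\nu(M_0)}{\delta}.
\end{equation}
Thus $K$ is the mean number of meetings of a seed in a population of that size.
Under mass action,
\[
K^2=(n+K)/\rho,\qquad\text{where }\rho:=\delta^2/(\lambda\beta).
\]

\subsection{Example: $n=2$}
Under mass action the equations give
\[
\frac{d}{dt}(x^1-x^2)=\beta(x^\emptyset-x^{12})(x^1-x^2).
\]
At the balanced equilibrium, $x^{12}=\lambda/\delta$ and
$x^\emptyset=\lambda/(\beta(u+\lambda/\delta))$, where $u=x^1+x^2$. So this
equilibrium is unstable if $u<\delta/\beta-\lambda/\delta$. When splitting leaves
$\beta$ unchanged, that inequality is exactly the criterion for improvement in
\cite[Corollary 4]{KKS}. Stability therefore has to be settled before performance
is discussed.

\section{Long-time behaviour of the limiting ODE}\label{ode}

\begin{theorem}\label{main}
There are absolute constants $K_0,n_0$ such that the following hold for
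\eqref{ODE}, for all $n\ge2$, all $\lambda,\delta>0$ and all $\nu$ satisfying
\eqref{nu}.
\begin{enumerate}
\item[(a)] If $K\ge K_0$, there is exactly one equilibrium $x^*$. It is balanced
and Lyapunov stable, and $x_t\to x^*$ for every $x_0\in\XX$. Under mass action this
applies whenever $n\ge K_0^2\rho$.
\item[(b)] If $n\ge n_0$ then, whatever the value of $K$, there is exactly one
balanced equilibrium, and it is locally asymptotically stable.
\item[(c)] Under mass action, if $n\le\rho/24$, there are at least $n$ unbalanced
equilibria.
\end{enumerate}
\end{theorem}

We first show that limit sets are balanced when some chunk is common enough. We
then verify this condition by bounding the population. Finally we show that a
balanced limit set is a point.

\subsection{Units, tagged peers and invariant sets}
Measure mass in units of $M_0$ and time in units of $1/\nu(M_0)$. Then
\begin{equation}\label{units}
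\delta=\frac1K,\quad \lambda=\frac1{n+K},\quad
w_*:=\frac\lambda\delta=1-\lambda n,\quad \min(1,M)\le\nu(M)\le\max(1,M).
\end{equation}
Define \emph{contact time} by $d\tau=\nu(M)\,dt$, and let a prime denote $d/d\tau$.
The arrival rate in contact time is $\alpha=\lambda/\nu(M)$, and
\begin{equation}\label{M}
M'=(\delta/\nu)(w_*+L-M).
\end{equation}
In particular $M\ge\min(M(0),w_*)$, so $\tau\to\infty$ as $t\to\infty$.

Given a solution, a \emph{tagged peer} makes contacts at rate $1$ in contact time.
At each contact it samples $B$ with probability $x^B/M$ and copies a uniformly
chosen useful chunk, if there is one. For $A\ne F$, equation \eqref{ODE} is the
forward equation of this chain with a source $\alpha$ at $\emptyset$. We may
therefore follow any part of the mass, called a \emph{cohort}, as a collection of
tagged peers. A peer $A$ acquires a given $i\notin A$ at rate at least $p_i/m_A$.
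We shall use two further facts.
\begin{enumerate}
\item[(T1)] During a time $n/4$, a peer makes at most $n/2$ contacts with
probability at least $1/2$.
\item[(T2)] The mass arriving in an interval of length $s$ is at most $C(1+s/n)$.
\end{enumerate}
The first is Markov's inequality. For the second, consider an interval of length
$n/4$. Once a mass $2$ has arrived in it, (T1) gives $M\ge1$, and so $\alpha\le1/n$.
Hence a mass of at most $3$ arrives in the interval.

\begin{definition}
A nonempty compact set $\Omega\subset\XX$ is \emph{backward invariant} if each of
its points is the value at time $0$ of a solution $(x_t)_{t\le0}$ lying in $\Omega$.
\end{definition}

Examples are equilibria, and $\omega$-limit sets of trajectories with compact
closure in $\XX$. All coordinates are positive on such a set, since a tagged peer
can reach every label. If a smooth function attains its minimum over $\Omega$ at
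$x$, its derivative along the flow at $x$ is nonpositive. At a maximum it is
nonnegative.

\begin{lemma}\label{stab}
Suppose that a closed ball $U\subset\XX$ centred at an equilibrium $x^*$ has no
backward invariant subset other than $\{x^*\}$. Then $x^*$ is locally
asymptotically stable.
\end{lemma}
\proof
If $x^*$ is not stable, there is a sphere about $x^*$ in $U$ that is reached from
starting points tending to $x^*$. The first hitting times tend to infinity.
Shifting them to $0$ and passing to a subsequence, we get a solution on
$(-\infty,0]$ that lies in $U$ and ends on the sphere. Its closure is backward
invariant, a contradiction. So nearby trajectories stay in $U$, and their
$\omega$-limit sets equal $\{x^*\}$. \qed

\subsection{Equalisation of the chunks}
Put $\theta=\delta M/\nu(M)$. Under mass action, $\theta=\delta/\beta$.

\begin{theorem}\label{equal}
If $\max_ih_i\ge3\theta$ at every point of a backward invariant set $\Omega$, then
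every point of $\Omega$ is balanced.
\end{theorem}

Fix distinct chunks $i,j$ and let $F'=F\setminus\{i,j\}$. For $S\subset F'$ write
\[
a^S=x^S,\qquad \xi^S=x^{S+i},\qquad \zeta^S=x^{S+j},\qquad b^S=x^{S+i+j},
\]
and put $\mu=a+\xi+\zeta+b$, $y=\zeta+b$, $d=\xi-\zeta$. In this subsection $S,T$
range over subsets of $F'$, and $k=|T\setminus S|$. A dot denotes the derivative
along \eqref{ODE} multiplied by the positive factor $M/\nu$. Let
\[
f(S)=\sum_T\frac{y^T}{k+1}.
\]
This is an increasing function of $S$, and $\ip bf\ge b^{F'}f(F')=wh_j$.
(Monotonicity is meant in the weak sense.) For $0<\epsilon<1$, put
$\sigma=(1-\epsilon)/2$ and
\[
e=(\zeta+\tfrac12b)-\epsilon(\xi+\tfrac12b)=\zeta+\sigma b-\epsilon\xi .
\]
A \emph{down-set} is a family $\DD$ of subsets of $F'$ that is closed under taking
subsets. We write $e(\DD)=\sum_{S\in\DD}e^S$. Inequalities on down-sets describe
stochastic order, as in the theory of attractive particle systems \cite{Lig}.

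\begin{lemma}\label{cone}
Let $x$ have positive coordinates. Suppose that $e$ is nonnegative on every
down-set and that $e(\DD)=0$ for some nonempty down-set $\DD$. Suppose also that
\begin{equation}\label{top}
\frac{1+\epsilon}{2\epsilon}\,\ip bf\ge\theta w,
\end{equation}
and that either $\epsilon\le1/3$ or $d\ge0$. Then $\dot e(\DD)>0$.
\end{lemma}

\proof
A nonnegative decreasing function $\chi$ is a nonnegative combination of indicators
of down-sets, so $\ip e\chi\ge0$. Let $\psi$ be the indicator of $\DD$. The
calculation in the Appendix gives
\begin{align}
\dot e(\DD)={}&\ip e{\mathsf H\psi}
+\sum_{S,T}a^S\psi(S)\Big(\frac{\zeta^T-\epsilon\xi^T}{k+1}
+\frac{2\sigma b^T}{k+2}\Big)
+\sum_{S,T}\frac{P_T\psi(S)}{k+1}\big(\sigma b^Sy^T-\zeta^Sd^T\big)\nonumber\\
&+\sigma\sum_{S,T}\frac{\psi(S)}{k+1}\big(\xi^Sy^T+\zeta^S(\xi^T+b^T)\big)
-\sigma\theta w\psi(F'),\label{edot}
\end{align}
where
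\[
\mathsf H\psi(S)=\sum_T\Big(\mu^T-\frac{y^T}{k+1}\Big)P_T\psi(S)-M\psi(S).
\]

The function $P_T\psi$ is decreasing. To see this, order $T$ at random and let each
set take the first element that it lacks. If $S\subset S'$, the element taken by
$S$ either belongs to $S'$ or is taken by $S'$ too, so inclusion is preserved. The
factor $\mu^T-y^T/(k+1)$ is nonnegative and decreasing in $S$. Since
$\ip e\psi=0$, the first term of \eqref{edot} is nonnegative. So is the second,
because its sum over $T$ is at least $\sum_Te^T/(k+1)$, and $1/(k+1)$ is decreasing
in $T$.

Next, $(\max f-f)\psi$ is nonnegative and decreasing. Hence $\ip e{f\psi}\le0$,
that is,
\[
\ip\xi{f\psi}\ge\epsilon^{-1}\ip{\zeta+\sigma b}{f\psi}.
\]
Write $\pi=P_T\psi(S)\in[0,1]$, which vanishes for $S\notin\DD$. We obtain
\begin{align}
\dot e(\DD)\ge{}&\sum_{S\in\DD}\zeta^S\sum_T
\frac{\sigma(\xi^T+b^T)+\sigma y^T/\epsilon-\pi d^T}{k+1}\nonumber\\
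&+\sigma\Big[\sum_{S\in\DD}\sum_Tb^Sy^T\frac{\sigma/\epsilon+\pi}{k+1}
-\theta w\psi(F')\Big].\label{lower}
\end{align}
The square bracket is clearly nonnegative if $F'\notin\DD$. If $F'\in\DD$, then
$\psi=\pi=1$, and it is nonnegative by \eqref{top}.

The numerator in the first line of \eqref{lower} equals
\[
\Big(\frac\sigma\epsilon+\pi\Big)e^T+(1-\pi)\sigma(2\xi^T+b^T)
+\frac{\sigma(1-\sigma)}\epsilon\,b^T .
\]
The last term is positive. It therefore suffices to know that
$(\sigma/\epsilon+\pi)/(k+1)$ is decreasing in $T$, for each $S\in\DD$. If $d\ge0$,
we may first replace $\pi$ by $1$ in that numerator, and the property is then
obvious.

If $\epsilon\le1/3$, then $\sigma/\epsilon\ge1$, and it is enough to treat
$(1+\pi)/(k+1)$. This equals $2$ for $k=0$ and is at most $1$ otherwise. For $k\ge1$
we have $\pi=r/k$, where $r$ counts the $l\in T\setminus S$ with $S+l\in\DD$. Adding
an element to $T\setminus S$ increases $r$ by at most $1$, and
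\[
\frac{k+r+2}{(k+1)(k+2)}\le\frac{k+r}{k(k+1)}.
\]
This proves the required monotonicity. \qed

Let $\tilde x$ be obtained from $x$ by exchanging $\xi^S$ and $\zeta^S$ for every
$S$ with $d^S<0$. This is the shifting operation of extremal set theory \cite{Fr}.
It replaces $d$ by $|d|$ and preserves $a$, $b$ and $\xi+\zeta$.

\begin{lemma}\label{sort}
Let $\Omega$ be backward invariant. Suppose that, for each $x\in\Omega$, the state
$\tilde x$ satisfies $h_i+h_j\ge2\theta$ or $\ip bf\ge\theta w$. Then $\xi=\zeta$ on
$\Omega$.
\end{lemma}

\proof
Let $\epsilon\in(0,1]$ be the minimum of
\begin{equation}\label{ratio}
\frac{(\zeta+b/2)(\DD)}{(\xi+b/2)(\DD)},
\end{equation}
evaluated at $\tilde x$, over $x\in\Omega$ and nonempty down-sets $\DD$. If
$\epsilon=1$ we are done. Otherwise let $x$ and $\DD$ attain the minimum.

The full down-set shows that $h_j\ge\epsilon h_i$ at $\tilde x$. There we have
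$\frac{1+\epsilon}{2\epsilon}h_j\ge(h_i+h_j)/2$, so either hypothesis implies
\eqref{top}. By Lemma \ref{cone}, $\dot e(\DD)>0$ at $\tilde x$.

Put $g=\xi+\zeta+b$, so that $e=\sigma g-\frac{1+\epsilon}2d$. Choose signs $s_S$
with $s_Sd^S=|d^S|$ at $x$. The linear function
\[
\sum_{S\in\DD}\Big(\sigma g^S-\frac{1+\epsilon}2s_Sd^S\Big)
\]
is nonnegative on $\Omega$ and vanishes at $x$. Its derivative at $x$ is therefore
nonpositive.

On the other hand, \eqref{gdot} in the Appendix shows that $\dot g(\DD)$ is at least
as large at $x$ as at $\tilde x$. Also \eqref{ddot} says that
$\dot d=\mathsf Bd-Md$, where the matrix $\mathsf B$ has nonnegative entries and is
the same at $x$ and at $\tilde x$. So $s_S\dot d^S$ at $x$ is at most $\dot d^S$ at
$\tilde x$. Hence the derivative above is at least the value of $\dot e(\DD)$ at
$\tilde x$, a contradiction. \qed

\medskip\noindent{\em Proof of Theorem \ref{equal}.}
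Let $\epsilon\in(0,1]$ be the minimum of \eqref{ratio}, now evaluated at $x$ itself,
over $x\in\Omega$, nonempty down-sets and all ordered pairs $(i,j)$. The full
down-set gives $\min_lh_l\ge\epsilon\max_lh_l$ on $\Omega$. Therefore
\[
\frac{1+\epsilon}{2\epsilon}\ip bf\ge\tfrac12w\max_lh_l\ge\theta w .
\]
If $\epsilon\le1/3$, Lemma \ref{cone} gives $\dot e(\DD)>0$ at a point where
$e(\DD)$ attains its minimum over $\Omega$, which is impossible. So $\epsilon>1/3$,
and every $h_l$ is at least $\theta$. By Lemma \ref{sort}, each point of $\Omega$ is
invariant under all transpositions of chunks. \qed

\subsection{Bounds on the population}
The drift $\lambda-\delta w$ of $M$ can be positive at arbitrarily large states, so
even boundedness requires an argument.

\begin{lemma}\label{bounds}
There are absolute constants $K_1$ and $c_1\in(0,1)$ such that, for $K\ge K_1$, every
trajectory starting in $\XX$ has compact closure in $\XX$, and
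\[
c_1\le\max_ih_i\le M\le1/c_1
\]
on every backward invariant set.
\end{lemma}

\proof
We use contact time. ``Eventually'' will mean after a time that is uniform over
initial states in any compact subset of $\XX$. An inequality that holds eventually
holds at every point of a backward invariant set.

Suppose first that $K\ge24n$. Eventually $M\ge1/2$, and then
\[
(\log p_i)'\ge(1-p_i)/n-2\delta-4\lambda\ge(3/4-p_i)/n .
\]
So eventually all $p_i\ge1/2$, and incomplete peers download at rate at least $1/2$.
The mean download time is then at most $2n$, while $\alpha\le2\lambda$. Hence
eventually $L\le1/2$ and, by \eqref{M}, $M\le2$. This proves the lemma in this case.

From now on $K_1\le K<24n$. By taking $K_1$ large we may assume that $n$ is large,
that $1/(25n)\le\lambda\le1/n$, and that $w_*\ge6/n$. Eventually $M\ge1/n$ and
$\nu\ge1/n$.

\medskip\noindent{\bf Step 1: eventually $h_i\ge n^{-7}$ for all $i$.}
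As in \cite{ZH}, we weight a holder of $i$ by the uploads that it can still make. Let
\[
\Phi_i=\sum_{A\ni i}(m_A+2)x^A,\qquad\text{so that } h_i\le\Phi_i\le(n+1)h_i .
\]
Whenever $\nu\ge2\delta$,
\begin{equation}\label{Phi}
\Phi_i'\ge\sum_{A\not\ni i}x^A\frac{p_i}{m_A}(m_A+1)-(h_i-w)-\frac{2\delta w}\nu
\ge h_i\Big(\frac1n-2p_i\Big).
\end{equation}

Consider instead a late time $\tau$ at which $\nu<2\delta$, and hence $M<2\delta$.
Go backwards from $\tau$. As long as $w<w_*/2$, we have $M,\nu<2\delta$ and
$M'\ge\lambda/(4\delta)$. This can last no longer than $8\delta^2/\lambda\le n/4$. So
there is $\tau_1\in[\tau-n/4,\tau]$ with $w(\tau_1)\ge3/n$ and with $M,\nu\le1$ on
$[\tau_1,\tau]$. Since $w'\ge-nw$, we have $w\ge1/n$ on $J=[\tau_1,\tau_1+1/n]$.

If $\tau\in J$, then $h_i(\tau)\ge1/n$. Otherwise, a mass of at least $cn^{-2}$
arrives in the first half of $J$. With probability at least $cn^{-3}$, such a peer
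makes exactly one contact in $J$, meets a seed and receives $i$. By (T1) it is then
still incomplete at $\tau$ with probability at least $1/2$. In both cases
$h_i(\tau)\ge cn^{-5}$.

At late times, therefore, $\Phi_i<cn^{-5}$ implies $\nu\ge2\delta$ and
$p_i\le1/(4n)$, and then \eqref{Phi} gives $\Phi_i'\ge\Phi_i/(4n^2)$. So eventually
$\Phi_i\ge cn^{-5}$, which proves the claim.

\medskip\noindent{\bf Step 2: clearing a cohort.}
Let $R\ge1$ and let $\ell\ge1$ be an integer. Suppose that $M\le R$ and
$\min_ih_i\ge n^{-7}$ on an interval of length $1600\,\ell\log(nR)$. Take a cohort
present at its start, whose members lack at most $\ell$ chunks each. We claim that
its incomplete mass at the end is at most $R/2$.

Suppose not. Let $v\le x$ be the distribution of its incomplete members, so that
$|v|>R/2$ throughout. The cohort downloads at most $\ell R$ chunks in all. Hence it
downloads at most $R/20$ in some subinterval $J$ of length $80\log(nR)$. Of two
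peers with different labels, at least one can download from the other. So the
cohort downloads at rate at least
\[
\frac1{2R}\Big(|v|^2-\sum_A(v^A)^2\Big)\ge\frac14\Big(|v|-\max_Av^A\Big).
\]
It follows that $v^A\ge R/4$ for some $A\ne F$ at some time in $J$. Since $v^A$
varies by at most $R/20$ there, $x^A\ge R/5$ throughout $J$.

Let $G=\sum_{B\not\subset A}x^B\ge n^{-7}$. Using $1/\nu\le R/M$, we find on $J$ that
\[
G'\ge G\,(x^A-\delta R)/M\ge G/10 .
\]
At the end of $J$ this gives $G\ge n^{-7}(nR)^8>R$, a contradiction.

\medskip\noindent{\bf Step 3: a logarithmic bound.}
Suppose that $M=R\ge1$ and $M'\ge0$ at the end of an interval as in Step 2, with
$\ell=n$. By \eqref{M}, Step 2 and (T2),
\[
R\le1+L\le1+R/2+C\log(nR),
\]
so $R\le\Lambda:=C\log n$. By (T2), a trajectory needs a time growing linearly in $R$
to reach a large level $R$. The above then applies at the first hitting time, so
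every trajectory is bounded. With Step 1, this proves the first assertion.

Now fix a backward invariant set $\Omega$. The same argument at a maximum of $M$
gives $M\le\Lambda$ on $\Omega$.

\medskip\noindent{\bf Step 4: only the last chunks can be slow.}
Let $\ell=\lceil n^{3/4}\rceil$. We show that, on $\Omega$, a peer lacking at least
$3\ell$ chunks downloads at rate at least $1/2$.

Put $\eta=1/(800\Lambda)$. Since $\alpha\ge1/(25n\Lambda)$, (T1) shows that the mass
lacking at least $n/2$ chunks is always at least $4\eta$. In particular $M\ge4\eta$
and $\alpha\le200\Lambda/n$.

Fix a set $I$ of $3\ell$ chunks and a solution in $\Omega$ ending at time $0$. Let
$E$ be the mass lacking at most $\ell$ chunks. It is bounded away from zero on
$\Omega$, so we can choose $\tau_1<0$ with $\int_{\tau_1}^0E\,d\tau=\ell\eta$. Follow
the cohort that lacks at least $n/2$ chunks at $\tau_1$. To complete the file, a
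member must make $\ell$ downloads while counted in $E$. So a mass of at most $\eta$
of the cohort completes by time $0$.

While a member holds fewer than $\ell$ chunks of $I$, every peer counted in $E$
offers it at least $\ell$ new ones. It then gains chunks of $I$ at rate at least
$\ell E/(n\Lambda)$. The number that it has at time $0$ therefore dominates
$\min(\ell,Z)$, where $Z$ is Poisson with mean
$\ell^2\eta/(n\Lambda)\ge c\sqrt n/\log^2n$. This exceeds $n^{0.45}$ with probability
at least $1/2$. Discarding the members who have completed, we get
\[
\sum_{i\in I}p_i\ge(2\eta-\eta)n^{0.45}/\Lambda\ge n^{0.4}\quad\text{on }\Omega .
\]
The mass $D$ holding no chunk of $I$ thus satisfies $D'\le\alpha-n^{-0.6}D$. Looking
at its maximum gives $D\le200\Lambda n^{-0.4}\le M/2$ on $\Omega$. Hence at least
half of the contacts of a peer lacking all of $I$ are useful.

\medskip\noindent{\bf Step 5: constant bounds.}
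By Step 4, a peer of age $s\ge4n$ still lacks $3\ell$ or more chunks with probability
at most $e^{-s/16}$. By (T2), the total mass lacking that many is at most $C$.

Let $R=\max(1,\max_\Omega M)\le\Lambda$. As $4800\,\ell\log(nR)\le n$, Step 2 applies
to the peers who lacked fewer than $3\ell$ chunks a time $n$ ago. Adding the other
peers present then, and the later arrivals, gives $L\le C+R/2$. By \eqref{M},
$R\le C$.

Consequently $\alpha\ge c/n$, and the peers with age in $[n/8,n/4]$ have mass at
least $c$. By Step 4 and Poisson concentration, at least half of them hold between
$n/32$ and $n/2$ chunks. So $\max_ih_i\ge n^{-1}\sum_ih_i\ge c$. \qed

\subsection{The balanced ODE}
For a balanced state let $z_k=\sum_{|A|=k}x^A$ and $Z_k=z_0+\dots+z_k$. A peer with
$k<n$ chunks downloads at rate
\begin{equation}\label{rk}
r_k=1-\frac{D_k}M,\qquad D_k=\sum_{l\le k}\pi_{kl}z_l,\qquad
\pi_{kl}=\binom kl\Big/\binom nl ,
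\end{equation}
and $Z_k'=\alpha-z_kr_k$. We have $1\ge r_0\ge\dots\ge r_{n-1}=p_1$.

The number $\pi_{kl}$ is the probability that the first $l$ elements in a random
ordering of $F$ lie in a given $k$-set. So it decreases in $l$, and
\begin{equation}\label{pi}
\sum_l\pi_{kl}=\frac{n+1}{n+1-k},\qquad
\sum_{k<n}\sum_l\pi_{kl}\le(n+1)\log(n+1).
\end{equation}

\begin{lemma}\label{exist}
A balanced equilibrium exists. Every balanced equilibrium satisfies $p_1\ge1/4$,
$1\le M\le4$ and $\sum_{k<n}1/r_k=n+\Delta$, with $0\le\Delta\le24\log(n+1)$.
\end{lemma}
\proof
Given $1\ge r_0\ge\dots\ge r_{n-1}>0$, there is a unique $M$ with
$M=w_*+\lambda\nu(M)^{-1}\sum_k1/r_k$. Put $z_k=\alpha/r_k$ for $k<n$ and $z_n=w_*$,
and define new rates by \eqref{rk}. Since $z_0\le\dots\le z_{n-1}$, the smallest new
rate is
\[
\sum_k\frac{kz_k}{nM}\ge\frac{n-1}{2n}\ge\frac14 .
\]
Balanced equilibria are the fixed points of this continuous map, and Brouwer's
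theorem provides one. From $n\le\sum_k1/r_k\le4n$ and \eqref{units} we get
$1\le M\le4$. Finally $z_k\le4\lambda$ for $k<n$, so
$\Delta\le4\sum_kD_k\le16\lambda(n+1)\log(n+1)$ by \eqref{pi}. \qed

The next proof starts as a small-gain argument for negative feedback, in the spirit
of \cite{AS}. When seeds are a small part of the population the gain can be close
to $1$, and we also have to use averaging over a download.

\begin{lemma}\label{point}
For each $c_0\in(0,1)$ there is $\lambda_0>0$ with the following property. If
$1/(n+K)\le\lambda_0$, every backward invariant set $\Omega$ of balanced states
with $c_0\le h_1\le M\le1/c_0$ is a single point.
\end{lemma}

\proof
Constants may depend on $c_0$. For a function $q$ on $\Omega$, let $\ov q$ and
$\un q$ be its maximum and minimum, and let $[q]=\ov q-\un q$. Put $\omega=[M]$ and
$\epsilon=\sqrt{\lambda\log(1/\lambda)}$. We have $r_k\ge c$ and
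$c\lambda\le\alpha\le C\lambda$. By \eqref{nu}, $[\alpha]\le C\lambda\omega$.

Looking at $Z_k'$ where $Z_k$ is extremal, and using induction on $k$, we get
\begin{equation}\label{Z}
\sum_{l\le k}\un\alpha/\ov r_l\le Z_k\le\sum_{l\le k}\ov\alpha/\un r_l,
\qquad [Z_k]\le C\lambda\sum_{l\le k}(\omega+[r_l]).
\end{equation}
Since $D_k=\sum_l(\pi_{kl}-\pi_{k,l+1})Z_l$ has nonnegative coefficients,
\[
[r_k]\le C[D_k]+C\ov D_k\,\omega\le C\lambda\sum_l\pi_{kl}(\omega+[r_l]).
\]
By \eqref{pi} and $\lambda n\le1$, the matrix $(\lambda\pi_{kl})$ has
Hilbert--Schmidt norm at most $C\epsilon$. For small $\epsilon$, the vector $([r_k])$
therefore has Euclidean norm at most $C\epsilon\sqrt n\,\omega$. Hence
\begin{equation}\label{osc}
\lambda\sum_k[r_k]\le C\epsilon\omega .
\end{equation}

Let $H(s)$ be the probability that a sum of independent exponential variables with
rates $\un r_0,\dots,\un r_{n-1}$ exceeds $s$. Along a solution in $\Omega$, put
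\[
J(\tau)=\int_0^\infty\alpha(\tau-s)H(s)\,ds .
\]
The number of chunks of a tagged peer lies between pure birth processes with rates
$\un r_k$ and $\ov r_k$. By \eqref{osc},
\[
0\le J-L\le\ov\alpha\sum_k(1/\un r_k-1/\ov r_k)\le C\epsilon\omega .
\]
At a minimum of $M$, equation \eqref{M} now gives
\[
\ov M(\un M-w_*)\ge\un\alpha\ov M\int_0^\infty H(s)\,ds-C\epsilon\omega .
\]
Take a solution with $M(0)=\ov M$. By \eqref{nu}, $\alpha M\le\un\alpha\ov M$ on
$\Omega$, so \eqref{M} also gives
\[
\un M(\ov M-w_*)\le\un MJ(0)
\le\un\alpha\ov M\int_0^\infty\frac{\un M}{M(-s)}H(s)\,ds .
\]
Subtracting, we find
\begin{equation}\label{gain}
w_*\omega+\un\alpha\ov M\int_0^\infty\Big(1-\frac{\un M}{M(-s)}\Big)H(s)\,ds
\le C\epsilon\omega .
\end{equation}

Suppose that $\omega>0$. Then $\lambda/\delta=w_*\le C\epsilon$, and so
$\lambda n\ge1/2$. Since $-H'$ is a probability density,
$|J'|\le[\alpha]\le C\lambda\omega$. The function $Y=M-w_*-J$ is bounded on
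$(-\infty,0]$ and satisfies
\[
Y'=-\frac\delta\nu\Big(Y+(J-L)+\frac\nu\delta J'\Big).
\]
Hence $|Y|\le C\epsilon\omega+C\lambda\omega/\delta\le C\epsilon\omega$. For
$0\le s\le cn$ and small $\epsilon$, it follows that
\[
M(-s)\ge\ov M-C\epsilon\omega-C\lambda s\omega\ge\un M+\omega/2 .
\]
On this range $H(s)\ge1/2$, by (T1). The left side of \eqref{gain} is thus at least
$c\omega$, which is impossible for small $\epsilon$.

So $\omega=0$. By \eqref{osc} and \eqref{Z}, every $Z_k$ is constant on $\Omega$ as
well. \qed

\subsection{Proof of Theorem \ref{main}}
Let $x^*$ be a balanced equilibrium.

\paragraph{Part (a).}
Let $\Omega$ be backward invariant. Then so is $\Omega\cup\{x^*\}$. On this set,
Lemma \ref{bounds} and \eqref{units} give $\max_ih_i\ge c_1$ and
$\theta\le1/(c_1K)$. For large $K_0$, Theorem \ref{equal} shows that the set is
balanced, and Lemma \ref{point} shows that it is a point. So $\Omega=\{x^*\}$.

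This applies to every equilibrium, since equilibria have $w>0$. By Lemma
\ref{bounds} it also applies to the $\omega$-limit set of every point of $\XX$.
Stability follows from Lemma \ref{stab}. Under mass action $K^2\ge n/\rho$, which
gives the last assertion.

\paragraph{Part (b).}
For large $n$, uniqueness follows by applying Lemmas \ref{exist} and \ref{point} to
a pair of balanced equilibria.

Fix $i\ne j$. At $x^*$, the rate $f(S)/M$ at which $S+i$ acquires $j$ equals
$r_{l-1}/(n-l+1)$, where $l=|S|+2$. Also $z_lr_{l-1}\ge z_lr_l=\alpha$ for $l<n$, and
$\theta w=\alpha M$. Therefore
\[
\frac{\ip bf}{\theta w}\ge\sum_{l=2}^{n-1}\frac{l(l-1)}{n(n-1)(n-l+1)} .
\]
The right side tends to infinity with $n$. So, for $n\ge n_0$, there is a closed
ball $U$ about $x^*$ on which $\ip bf>\theta w$ for all pairs and
$1/5\le h_1\le M\le5$. The ball is preserved by $x\mapsto\tilde x$. By Lemmas
\ref{sort} and \ref{point}, its only backward invariant subset is $\{x^*\}$. Now
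apply Lemma \ref{stab}.

\paragraph{Part (c).}
Here we use real time and choose units with $\beta=\delta=1$, so that
$\lambda=1/\rho\le1/(24n)$. Let $O=F\setminus\{1\}$, and let $y_k$ be the mass of the
$k$-sets containing $1$. Consider the compact convex set of states that are
invariant under permutations of $O$ and satisfy
\[
x^F=\lambda,\qquad \tfrac12\le x^O\le1,\qquad x^A\le2\lambda\ \ (A\ne O,F),\qquad
\sum_{k<n}\frac{y_k}k\le\frac\lambda{2n}.
\]
Given such an $x$, run a peer from $\emptyset$ in the frozen environment $x$. For
$A\ne F$, let $\hat x^A$ be $\lambda$ times the mean time that it spends at $A$. Let
$\hat x^F=\lambda$. The map $x\mapsto\hat x$ is continuous, and its fixed points are
equilibria. We check that it preserves the set.

The exit rate from $A\ne O,F$ is at least $x^O\ge1/2$, so $\hat x^A\le2\lambda$.
Suppose that $1\notin A$. By symmetry, a uniformly random $k$-set gives chunk $1$ to
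$A$ with probability at most $1/m_A$. Conditioned on containing $1$, it does so with
probability at most $n/(km_A)$. Thus $A$ acquires $1$ at rate at most
\[
\frac n{m_A}\sum_{k\le n}\frac{y_k}k\le\frac{3\lambda}{2m_A}.
\]
For $k<n$, chunk $1$ is therefore among the first $k$ chunks with probability at most
$3\lambda\sum_{l<k}(n-l)^{-1}\le3\lambda\log\frac n{n-k}$. Hence
\[
\sum_{k<n}\frac{\hat y_k}k\le6\lambda^2\sum_{k<n}\frac1k\log\frac n{n-k}
\le6\lambda^2\int_0^1\frac{-\log(1-s)}s\,ds\le12\lambda^2\le\frac\lambda{2n}.
\]
The peer visits $O$ with probability at least $1-3\lambda\log n\ge7/8$, and leaves it
at rate $h_1\in[\lambda,3\lambda/2]$. So $7/12\le\hat x^O\le1$.

Brouwer's theorem gives an equilibrium in which $x^O$ is the only coordinate
exceeding $2\lambda$. Permuting the chunks gives $n$ distinct equilibria. \qed

\section{The steady state and the performance gain from splitting}\label{steady}

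\begin{theorem}\label{inter}
Let $K\ge K_0$, and fix $n,\lambda,\delta,\nu$ and $\kappa>0$. For all large $N$, the
chain $X_N$ is positive recurrent. If $\widetilde X_N$ has its stationary law, then
\[
E\big|N^{-1}\widetilde X_N-x^*\big|\to0\qquad\text{as }N\to\infty .
\]
The stationary mean time for an empty peer to acquire the file converges to a limit
$T$, which satisfies
\begin{equation}\label{T}
T\,\nu\big(\lambda(T+1/\delta)\big)=n+\Delta,\qquad 0\le\Delta\le24\log(n+1).
\end{equation}
\end{theorem}

\proof
The work lies in a moment bound that is uniform in $N$. We use real time and the
units \eqref{units}, and may assume $\delta\le1/2$. Constants may depend on
everything except $N$. Functions are evaluated at $x=X_N/N$. Let $\mathsf Q$ be the
generator, and let $\mathsf AV$ be the sum, over all jumps, of the rate times the
absolute change in $V$.

Let $W=\sum_A(m_A+1)x^A\ge M$, and let $N\Gamma$ be the total rate of chunk
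transfers and departures. Then
\[
\mathsf QW\le C_0-\Gamma,\qquad \mathsf AW\le C_0+\Gamma .
\]
If $M\ge1$, then $\Gamma\ge L\min_ip_i+\delta w\ge\delta\min_ih_i$.

To handle rare chunks, let $\phi(s)=\int_s^\infty u^{-1}e^{-u}du$. For a constant
$J\ge2(n+1)$ and for $N\ge J$, put
\[
U_i=\phi(\Phi_i+J/N),\qquad
\omega_i=|\phi'(\Phi_i+J/N)|\,\big((\nu+\delta)h_i+\kappa/N\big).
\]
Jumps of $\Phi_i$ have size at most $(n+1)/N$ and total rate at most
$N(\nu+\delta)h_i+\kappa$. Across a jump, $\phi'$ changes by a factor $1+O(1/J)$. So
$U_i$ has bounded jumps and, with $C$ independent of $J$,
\[
\mathsf AU_i\le C\omega_i,\qquad
\mathsf QU_i\le\phi'(\Phi_i+J/N)\,\mathsf Q\Phi_i+C\omega_i/J .
\]

If $M\ge1$ and $p_i\le1/(4n)$, then \eqref{Phi} gives
$\mathsf Q\Phi_i\ge\nu h_i/(2n)+2\kappa/N$. Fix $J$ so large that
$\mathsf QU_i\le-\omega_i/(8n)$ in this case. We always have
$ce^{-\Phi_i}\le\omega_i\le C(1+M)e^{-\Phi_i}$, and $p_i>1/(4n)$ implies
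$\Phi_i\ge M/(4n)$. Hence, whenever $M\ge1$,
\[
\mathsf QU_i\le-\omega_i/(8n)+CMe^{-M/(4n)} .
\]
For $M\ge1$, either $\Gamma\ge2C_0+4$, or some $\Phi_i\le C$ and then
$\omega_i\ge c$. So we can choose $C_1$ such that
\[
\Sigma:=\Gamma+\frac{C_1}{8n}\sum_i\omega_i\ge2C_0+4\qquad(M\ge1).
\]
With $V_0=W+C_1\sum_iU_i$, it follows that $\mathsf QV_0\le-1-\Sigma/2$ for
$M\ge M_1$, where $M_1$ is a constant.

On $\{M\le M_1+2\}$, both $\Sigma$ and $\mathsf QV_0$ are bounded. Let
$\chi=(M_1+1-M)_+^2$. Outside this region $\mathsf Q\chi=0$. Inside it, if
$w\le w_*/2$,
\[
\mathsf Q\chi\le-\lambda(M_1+1-M)_++C/N .
\]
Take $V=V_0+C_2\chi$ with $C_2$ large. For large $N$ we have
$\mathsf QV\le-(1+\Sigma)/2$ outside the set $\{M\le M_1+2,\ w\ge w_*/2\}$. On that
set, $V$ and $\Sigma$ are bounded uniformly in $N$. Moreover $V$ has bounded jumps
and $\mathsf AV\le C(1+\Sigma)$. For a small $s>0$, therefore,
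\[
\mathsf Qe^{sV}\le se^{sV}(\mathsf QV+Cs\,\mathsf AV)\le C-ce^{sV}.
\]

The chain is irreducible, since $\kappa>0$. It does not explode, since arrivals are
Poisson and each peer changes label at most $n$ times. For such a chain, an inequality
$\mathsf Qg\le C-cg$ with $g\ge0$ having finite sublevel sets implies positive
recurrence and a stationary mean of $g$ at most $C/c$ \cite{MT}. Thus the stationary
means of $e^{sM}$ are bounded uniformly in $N$.

The rest is standard. The laws of $\widetilde X_N/N$ are tight, and by Kurtz's
theorem every limit law is invariant under \eqref{ODE}. It gives no mass to the
complement of $\XX$, where $M\to\infty$. By Theorem \ref{main}(a) it is the point
mass at $x^*$. The moment bound gives convergence in mean.

By Little's law the mean download time is $E[L]/\lambda$. This tends to
$T=L(x^*)/\lambda=\nu(M)^{-1}\sum_k1/r_k$, where $M=\lambda(T+1/\delta)$. Lemma
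\ref{exist} now gives \eqref{T}, which does not depend on the units. \qed

\paragraph{\em Comment:}
Estimates like \eqref{T} for the symmetric rest point of related models are in
\cite{MV,LFLC}. The new point is that \eqref{T} describes the Markov chain, with no
assumption of symmetry on its state.

We return to the question of \cite[Section 5]{KKS}. An unsplit file with download
rate $\beta_1$ has equilibrium download time $T_1=\delta/(\lambda\beta_1)$. Under mass
action, \eqref{T} is the quadratic equation $\lambda\beta T(T+1/\delta)=n+\Delta$.
Its left side increases with $T$, and substituting $T_1$ gives the following.

\begin{corollary}
Let the file be split into $n\ge\max(2,K_0^2\delta^2/(\lambda\beta))$ chunks, with
swap and download rates both equal to $\beta$. Then $T<T_1$ if and only if
\[
\frac\beta{\beta_1}\Big(1+\frac{\delta^2}{\lambda\beta_1}\Big)>n+\Delta,
\]
where $\Delta\in[0,24\log(n+1)]$ is as in \eqref{T}.
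\end{corollary}

It was conjectured in \cite{KKS} that quadratic conditions govern the improvement
for general $n$. In this regime a single quadratic does so, up to the relative
correction $\Delta/n$.

\section{Final remarks and open problems}\label{final}

\subsection{The constants}
Theorem \ref{equal} and Theorem \ref{main}(c) have explicit constants. We have not
computed $K_0$ and $n_0$, and our proofs would give very large values. For constant
$\nu$, the result of \cite{ZH} suggests that any fixed $K>1$ gives global stability
when $n$ is large. We have not proved this.

\subsection{Unequal swap and download rates}
Lemma \ref{cone} uses the fact that the meeting rate does not depend on the labels.
When $\gamma\ne\beta$, holding a rare chunk changes the rate at which a peer
collects the others, and the proof does not apply. Global stability in that case is
left open.

\subsection{The range with several equilibria}
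Under mass action with $n_0\le n\le\rho/24$, a stable balanced equilibrium coexists
with unbalanced ones. Our results do not say where the stationary law concentrates
in this range.

\appendix
\section{Drift calculation for a pair of chunks}

We use the notation introduced after Theorem \ref{equal}. All sums are over
$S,T\subset F'$. Let $\mathsf G\psi=\sum_T\mu^TP_T\psi-M\psi$, which is the generator
of the motion of $S$ when chunks $i,j$ are ignored.

A peer $S$ receives $i$ from $T+i$ with probability $1/(k+1)$, and from $T+i+j$ with
probability $1/(k+2)$. A peer $S+i$ who meets $T+j$ or $T+i+j$ receives $j$ with
probability $1/(k+1)$, and otherwise moves according to $P_T$. Hence, for any $\psi$,
\begin{align*}
\ip{\dot\xi}\psi&=\ip\xi{\mathsf G\psi}
+\sum a^S\psi(S)\Big(\frac{\xi^T}{k+1}+\frac{b^T}{k+2}\Big)
-\sum\frac{P_T\psi(S)}{k+1}\,\xi^S(\zeta^T+b^T),\\
\ip{\dot b}\psi&=\ip b{\mathsf G\psi}
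+\sum\frac{\psi(S)}{k+1}\big(\xi^S(\zeta^T+b^T)+\zeta^S(\xi^T+b^T)\big)
-\theta w\psi(F').
\end{align*}
The equation for $\zeta$ is obtained by exchanging $\xi$ and $\zeta$ in the first
line. In $\ip{\dot e}\psi$, apart from $\ip e{\mathsf G\psi}$, the coefficient of
$P_T\psi(S)/(k+1)$ is
\[
\epsilon\xi^Sy^T-\zeta^S(\xi^T+b^T)=-e^Sy^T+\sigma b^Sy^T-\zeta^Sd^T .
\]
The term $-e^Sy^T$ turns $\mathsf G$ into $\mathsf H$, and \eqref{edot} follows.

Now put $u=\xi+\zeta$, so that $g=u+b$. We have
\[
2(\xi^S\zeta^T+\zeta^S\xi^T)=u^Su^T-d^Sd^T,\qquad
2(\xi^S\zeta^T-\zeta^S\xi^T)=d^Su^T-u^Sd^T .
\]
Adding the three equations gives
\begin{align}
\ip{\dot g}\psi={}&\ip g{\mathsf G\psi}
+\sum a^S\psi(S)\Big(\frac{u^T}{k+1}+\frac{2b^T}{k+2}\Big)-\theta w\psi(F')\nonumber\\
&+\sum\frac{\psi(S)-P_T\psi(S)}{k+1}\Big(u^Sb^T+\frac{u^Su^T-d^Sd^T}2\Big).
\label{gdot}
\end{align}
If $\psi$ is decreasing, then $\psi\ge P_T\psi$, and replacing $d$ by $|d|$ cannot
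increase the right side. Subtracting the equation for $\zeta$ from that for $\xi$
gives
\begin{align}
\ip{\dot d}\psi={}&\sum\frac{d^T}{k+1}\Big(a^S\psi(S)+\frac{u^S}2P_T\psi(S)\Big)
\nonumber\\
&+\sum d^S\Big(\mu^T-\frac{b^T+u^T/2}{k+1}\Big)P_T\psi(S)-M\ip d\psi .\label{ddot}
\end{align}
The coefficients in the two sums are nonnegative and depend on the state only
through $a,u,b$. These are the properties used in Lemma \ref{sort}.

\end{document}
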